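# Linear Speedup with a Network-Independent Error Floor for Exact-Diffusion

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Yuan, Alghunaim and Yuan proved that stochastic Exact-Diffusion reaches accuracy $\alpha\sigma^2/(n\mu)+O(\alpha^2)$ for every learning rate $\alpha\le 1/(4L)$. Their learning rate is independent of the network, but their $O(\alpha^2)$ term grows without bound as the spectral gap $\gamma$ closes. This paper removes the network from that term. If the local Hessians are Lipschitz and the gradient noise has a fourth moment, the steady-state error of the averaged iterate is $O(\alpha/n+\alpha^2)$ for all $\alpha\le1/L$, uniformly over all networks and for heterogeneous costs. This is one case of a theorem for Hölder regularity of any order between zero and one, whose order-zero case contains the earlier theorem. Lower bounds show that the dependence on the learning rate and the network is exact on every walk-regular network, and that no uniform speedup is possible without extra regularity. With Lipschitz Hessians, the transient time of unmodified Exact-Diffusion drops from $\tilde O(n/\gamma)$ to $\tilde O(\gamma^{-1/2}+\min\{n,n^{1/3}\gamma^{-2/3}\})$, with no knowledge of $\gamma$. A finer version of this bound is optimal among all decentralized methods, up to logarithms, on rings and on two- and three-dimensional tori.**

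## I. INTRODUCTION

Consider $n\ge2$ nodes that exchange messages along the edges of a graph in order to solve

$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\mathbb E_{\xi_i\sim\mathcal D_i}F(x;\xi_i).\tag{1}$$

Each $f_i$ is $L$-smooth and $\mu$-strongly convex, and only node $i$ can sample its gradient. We study Exact-Diffusion [2], also called NIDS [3] or D$^2$ [4]. Accuracy is measured by $\bar e^k=\bar x^k-x^\star$, where $\bar x^k$ is the average of the local iterates and $x^\star$ solves (1).

Most linear speedup analyses of this method restrict the learning rate in terms of the spectral gap $\gamma$ of the mixing matrix [5], [6]. Yuan, Alghunaim and Yuan [1, Thm. 2] lifted this restriction. For $\alpha\le1/(4L)$ they proved

$$\mathbb E\|\bar e^k\|^2\le(1-\alpha\mu)^k\|\bar e^0\|^2+\frac{\alpha\sigma^2}{n\mu}+O(\alpha^2).\tag{2}$$

The network is still present in the last term. Even in the refined estimate [1, Eq. (26)], its coefficient grows at least like $1/\gamma$. The speedup term therefore dominates only when $\alpha=O(\gamma/n)$, which on a ring means $\alpha=O(n^{-3})$.

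The same $\alpha^2/\gamma$ term underlies the transient time $\tilde O(n/\gamma)$ of [5], [6], the best we know of for Exact-Diffusion. It also appears for ProxSkip [7]. For decentralized SGD (D-SGD), the works [8], [9] replace the gap by functions of the whole spectrum. Closest to our setting are two analyses of D-SGD under higher-order smoothness. Li and Wai [10] obtain transient time $O(\sqrt n/\gamma)$ when the local Hessians nearly coincide. Versini, Mangold and Dieuleveut [11] show that the stationary variance is free of the topology to first order in $\alpha$. In both, the higher-order terms depend on the network. Shorter transients are known for methods with accelerated or multi-round gossip [5], [12], [13], which are tuned using $\gamma$.

We make three contributions.

1. For Lipschitz Hessians, Theorem 2 bounds the steady-state value of $\mathbb E\|\bar e^k\|^2$ by
$$\frac{2\alpha(\sigma^2+\tau^2)}{n\mu}+\frac{18M^2\tau^4}{\mu^4}\,\alpha^2\qquad\text{for all }\alpha\le\frac1L.\tag{3}$$
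Here $M$ measures the variation of the Hessians and $\tau$ is a fourth-moment noise level. No network quantity appears in (3), and the local costs need not be similar. The theorem covers every Hölder order $\theta\in[0,1]$, and its case $\theta=0$ implies (2).
2. Theorem 3 gives a matching lower bound for each $\theta$, each $\alpha\le1/L$ and each walk-regular network. In particular, a bound like (3) is false under the assumptions of [1] alone.
3. Corollary 1 gives the transient time in Table I, and Proposition 1 shows that it is nearly optimal on rings and low-dimensional tori.

**TABLE I:** Strongly convex guarantees, with logarithms and problem constants omitted. Rows marked † assume Lipschitz Hessians and fourth moments. The quantities $G\le G_0\le1/\gamma$ are defined in (6).

| Method | Tuning uses $\gamma$ | Noise floor beyond $\alpha/n$ | Transient time | On a ring |
|---|---|---|---|---|
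| Exact-Diffusion [5], [6] | yes | $\alpha^2/\gamma$ | $n/\gamma$ | $n^3$ |
| Exact-Diffusion [1] | no | $\alpha^2/\gamma$ or larger | not stated | – |
| D-SGD, equal Hessians† [10] | yes | – | $\sqrt n/\gamma$ | $n^{5/2}$ |
| Momentum tracking [12] | yes | – | $\sqrt{n/\gamma}$ | $n^{3/2}$ |
| Multi-round gossip [5], [13] | yes | – | $\gamma^{-1/2}$ | $n$ |
| **Exact-Diffusion† (this paper)** | **no** | $\min\{\alpha^2,\alpha^4G^2\}$ | $\gamma^{-1/2}+\min\{n,(nG_0^2)^{1/3}\}$ | $n$ |

The proof separates a linear response to the noise from a nonlinear remainder, a classical device in stochastic approximation [14]. The form of (3) parallels the bounds for one-shot averaging [15]. For continuous-time primal-dual flows, a constraint-independent input-output gain and explicit $\mathcal H_2$ norms were obtained in [16], [17]. Our main new tools are Lemmas 1 and 2. They control the covariance of Exact-Diffusion when the local Hessians do not commute with the mixing matrix.

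**Notations.** Bold vectors stack $n$ local vectors, as in $\mathbf x=\mathrm{col}\{x_1,\dots,x_n\}$, and $\bar x=\frac1n\sum_ix_i$. We write $\mathbf x^\star=\mathbf 1\otimes x^\star$ and $\nabla\mathbf f(\mathbf x)=\mathrm{col}\{\nabla f_i(x_i)\}$. For the mixing matrix $W$, set

$$\mathbf W=W\otimes I_d,\qquad \mathbf B=(\mathbf I-\mathbf W)^{1/2},\qquad\mathbf J=\tfrac1n\mathbf 1\mathbf 1^T\otimes I_d,\qquad\mathbf P=\mathbf I-\mathbf J.$$

The pseudoinverse of $\mathbf B$ is $\mathbf B^\dagger$, the semidefinite order is $\preceq$, and $\kappa=L/\mu$. For a random vector, $\|X\|_{L^m}=(\mathbb E\|X\|^m)^{1/m}$.

## II. ALGORITHM AND ASSUMPTIONS

### A. Exact-Diffusion

Let $s_i^k=\nabla F(x_i^k;\xi_i^k)-\nabla f_i(x_i^k)$ be the gradient noise. From any deterministic $\mathbf x^0=\boldsymbol\psi^0$, the method runs

$$\boldsymbol\psi^{k+1}=\mathbf x^k-\alpha\big(\nabla\mathbf f(\mathbf x^k)+\mathbf s^k\big),\qquad\mathbf x^{k+1}=\mathbf W\big(\boldsymbol\psi^{k+1}+\mathbf x^k-\boldsymbol\psi^k\big).\tag{4}$$

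Throughout the paper, $0<\alpha\le1/L$.

### B. Assumptions

The first three assumptions are the standard ones used in [1].

**Assumption 1** (MIXING MATRIX). *$W$ is symmetric, positive semidefinite, primitive and doubly stochastic.*

Its eigenvalues are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge0$. We put $\lambda=\lambda_2$ and $\gamma=1-\lambda$.

**Assumption 2** (COSTS). *Every $f_i$ is $L$-smooth and $\mu$-strongly convex, with $\mu>0$.*

**Assumption 3** (NOISE). *Let $\mathcal F^k$ be generated by the samples drawn before iteration $k$. Given $\mathcal F^k$, the vectors $s_1^k,\dots,s_n^k$ are independent and centered, with $\mathbb E[\|s_i^k\|^2\mid\mathcal F^k]\le\sigma^2$.*

**Assumption 4** (REGULARITY OF ORDER $\theta\in[0,1]$). *There are symmetric matrices $\mu I\preceq H_i\preceq LI$ and constants $M,\tau\ge0$ such that, for all $z\in\mathbb R^d$ and all unit vectors $e$,*

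$$\|\nabla f_i(x^\star+z)-\nabla f_i(x^\star)-H_iz\|\le M\|z\|^{1+\theta},\tag{5a}$$

$$\mathbb E\,|\langle e,s_i^k\rangle|^{2+2\theta}\le(\tau^2/d)^{1+\theta}.\tag{5b}$$

For $\theta=0$ this adds nothing: Assumptions 2 and 3 imply it with $H_i=LI$, $M=L$ and $\tau^2=d\sigma^2$. For $\theta=1$, (5a) holds with $H_i=\nabla^2f_i(x^\star)$ when the Hessians are $2M$-Lipschitz. Regularized logistic regression with Gaussian features, the test problem of [1], satisfies Assumption 4 with $\theta=1$. Isotropic Gaussian noise satisfies (5b) with $\tau^2=2\sigma^2$. For anisotropic noise, $\tau^2/\sigma^2$ can be of order $d$.

Let $U$ be an orthogonal matrix whose $j$-th column is an eigenvector of $W$ for $\lambda_j$. Define

$$g_i=\sum_{j=2}^n\frac{\lambda_j^2U_{ij}^2}{1-\lambda_j+\alpha L},\qquad\bar g=\frac1n\sum_ig_i,\qquad G=\Big(\frac1n\sum_ig_i^2\Big)^{1/2}.\tag{6}$$

Let $G_0$ be the value of $G$ at $\alpha=0$. Then $\bar g\le G\le G_0\le1/\gamma$. Related spectral averages are used for D-SGD in [8], [9]. Finally, with $\bar H=\frac1n\sum_iH_i$, set

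$$\delta^2=\frac1{nd}\sum_i\|H_i-\bar H\|_F^2,\qquad\zeta^2=\frac{\|\nabla\mathbf f(\mathbf x^\star)\|^2}n,\qquad\Delta_0=\frac{\|\mathbf x^0-\mathbf x^\star\|^2}n+\frac{\alpha^2\zeta^2}\gamma.$$

Replacing $\bar H$ by $\frac L2I$ can only increase the first sum, so $4\delta^2\le L^2$.

## III. STABILITY ANALYSIS OF EXACT-DIFFUSION

### A. Primal-dual form

We use the primal-dual representation of [1], [18], written through the matrix

$$\mathbf T=\begin{bmatrix}\mathbf W&-\mathbf W\mathbf B\\\mathbf B&\mathbf W\end{bmatrix}=\begin{bmatrix}\mathbf W^{1/2}&0\\0&\mathbf I\end{bmatrix}\begin{bmatrix}\mathbf W^{1/2}&-\mathbf B\\\mathbf B&\mathbf W^{1/2}\end{bmatrix}\begin{bmatrix}\mathbf I&0\\0&\mathbf W^{1/2}\end{bmatrix}.$$

The middle factor is orthogonal and the outer factors have norm at most one. Hence

$$\mathbf T^T\mathbf T\preceq\mathrm{diag}(\mathbf I,\mathbf W),\qquad\mathbf T\mathbf T^T\preceq\mathrm{diag}(\mathbf W,\mathbf I).\tag{7}$$

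If $\mathrm{col}\{\mathbf x^+,\mathbf y^+\}=\mathbf T\,\mathrm{col}\{\mathbf u,\mathbf y\}$, direct substitution gives

$$\mathbf x^++\mathbf B\mathbf y^+=\mathbf u,\qquad\bar x^+=\bar u,\qquad\mathbf P\mathbf x^+=\mathbf W\mathbf B^\dagger(\mathbf y^+-\mathbf y).\tag{8}$$

Also, $\mathbf y\in\mathrm{range}(\mathbf P)$ implies $\mathbf y^+\in\mathrm{range}(\mathbf P)$.

By the first identity in (8), recursion (4) is equivalent to $\mathrm{col}\{\mathbf x^{k+1},\mathbf y^{k+1}\}=\mathbf T\,\mathrm{col}\{\boldsymbol\psi^{k+1},\mathbf y^k\}$, with $\mathbf y^0=0$ and $\boldsymbol\psi^k=\mathbf x^k+\mathbf B\mathbf y^k$. Without noise, $(\mathbf x^\star,\mathbf y^\star)$ is a fixed point for $\mathbf y^\star=-\alpha\mathbf B^\dagger\nabla\mathbf f(\mathbf x^\star)$. The errors $\tilde{\mathbf x}^k=\mathbf x^k-\mathbf x^\star$ and $\tilde{\mathbf y}^k=\mathbf y^k-\mathbf y^\star$ thus obey

$$\begin{bmatrix}\tilde{\mathbf x}^{k+1}\\\tilde{\mathbf y}^{k+1}\end{bmatrix}=\mathbf T\begin{bmatrix}\tilde{\mathbf x}^k-\alpha\big(\nabla\mathbf f(\mathbf x^k)-\nabla\mathbf f(\mathbf x^\star)+\mathbf s^k\big)\\\tilde{\mathbf y}^k\end{bmatrix},\qquad\|\tilde{\mathbf x}^0\|^2+\|\tilde{\mathbf y}^0\|^2\le n\Delta_0.\tag{9}$$

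### B. Stability under perturbations

We need a version of (9) with a moving reference point and an additive disturbance:

$$\begin{bmatrix}\mathbf w^{k+1}\\\mathbf p^{k+1}\end{bmatrix}=\mathbf T\begin{bmatrix}\mathbf w^k-\alpha(\mathbf h^k+\mathbf r^k+\boldsymbol\nu^k)\\\mathbf p^k\end{bmatrix},\qquad\mathbf h^k=\nabla\mathbf f(\mathbf a^k+\mathbf w^k)-\nabla\mathbf f(\mathbf a^k).\tag{10}$$

The initial state is deterministic, with $\mathbf p^0\in\mathrm{range}(\mathbf P)$. The vectors $\mathbf a^k$ and $\mathbf r^k$ are $\mathcal F^k$-measurable. The vector $\boldsymbol\nu^k$ is $\mathcal F^{k+1}$-measurable, with $\mathbb E[\boldsymbol\nu^k\mid\mathcal F^k]=0$ and $\mathbf P\boldsymbol\nu^k=0$.

**Theorem 1** (PERTURBED STABILITY). *Let Assumptions 1 and 2 hold. Put $V_k=\mathbb E\|\mathbf w^k\|^2+\mathbb E\|\mathbf p^k\|^2$, and suppose that $\varrho_k=\frac\alpha\mu\mathbb E\|\mathbf r^k\|^2+\alpha^2\mathbb E\|\boldsymbol\nu^k\|^2$ is finite for all $k$. Then*

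$$V_{k+1}\le V_k-\alpha\mu\,\mathbb E\|\mathbf w^k\|^2-\gamma\,\mathbb E\|\mathbf p^k\|^2+\varrho_k.\tag{11}$$

*Moreover, $V_k\le c\big[(1-\eta)^kV_0+\eta^{-1}\sup_t\varrho_t\big]$ for each of the two pairs*

$$(c,\eta)=\big(1,\ \min\{\alpha\mu,\gamma\}\big),\qquad(c,\eta)=\Big(5,\ \tfrac1{40}\min\big\{\alpha\mu,\tfrac\gamma{\alpha L}\big\}\Big).\tag{12}$$

*Proof:* See Appendix I. ■

Inequality (11) is a perturbed form of [1, Thm. 1]. The second pair in (12) keeps the rate of order $\alpha\mu$ for $\alpha$ up to $\sqrt{\gamma/(\mu L)}$.

## IV. LINEAR SPEEDUP ANALYSIS OF EXACT-DIFFUSION

### A. Splitting the error

Let $\mathbf H=\mathrm{diag}(H_1,\dots,H_n)$ and $\mathbf A=\mathbf I-\alpha\mathbf H$, so that $0\preceq\mathbf A\preceq(1-\alpha\mu)\mathbf I$. Define the linear response to the non-consensual part of the noise by

$$\begin{bmatrix}\mathbf z^{k+1}\\\mathbf q^{k+1}\end{bmatrix}=\mathbf T\begin{bmatrix}\mathbf A\mathbf z^k-\alpha\mathbf P\mathbf s^k\\\mathbf q^k\end{bmatrix},\qquad\mathbf z^0=\mathbf q^0=0.\tag{13}$$

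Subtracting (13) from (9) shows that $\mathbf w^k=\tilde{\mathbf x}^k-\mathbf z^k$ and $\mathbf p^k=\tilde{\mathbf y}^k-\mathbf q^k$ satisfy (10) with

$$\mathbf a^k=\mathbf x^\star+\mathbf z^k,\qquad\mathbf r^k=\nabla\mathbf f(\mathbf x^\star+\mathbf z^k)-\nabla\mathbf f(\mathbf x^\star)-\mathbf H\mathbf z^k,\qquad\boldsymbol\nu^k=\mathbf J\mathbf s^k.\tag{14}$$

The disturbance $\mathbf r^k$ depends only on $\mathbf z^k$, so we never need higher moments of the actual iterates.

We first analyze (13) under white noise. Let $(\hat{\mathbf z}^k,\hat{\mathbf q}^k)$ be its solution when the $\mathbf s^k$ are replaced by independent $\mathcal N(0,\mathbf I)$ vectors. Define two nondecreasing functions on $[0,1]$:

$$R_1(t)=\frac\alpha\mu,\qquad R_2(t)=\alpha^2\Big(\frac{12\kappa}{1-t+6\alpha L}+1\Big)\le\frac{14\kappa\alpha^2}{1-t+\alpha L}.$$

Assumptions 1–4 are in force in the next three lemmas.

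**Lemma 1** (COVARIANCE BOUNDS). *For $\mathbf R=R_1(\mathbf W)$, for $\mathbf R=R_2(\mathbf W)$, and for all $k$,*

$$\mathrm{Cov}(\hat{\mathbf z}^k)\preceq\mathbf R,\qquad\mathrm{Cov}(\hat{\mathbf z}^k)\preceq2\mathbf W^2\mathbf R,\qquad\mathrm{Cov}(\hat{\mathbf q}^k)\preceq\mathbf R.$$

*Proof:* We claim that both choices satisfy

$$\mathbf A\mathbf W\mathbf R\mathbf A+\alpha^2\mathbf I\preceq\mathbf R.\tag{15}$$

Granting this, suppose that the joint covariance of $(\hat{\mathbf z}^k,\hat{\mathbf q}^k)$ is at most $\mathrm{diag}(\mathbf W\mathbf R,\mathbf R)$, as it is for $k=0$. By (15), the vector to which $\mathbf T$ is applied in (13) has covariance at most $\mathrm{diag}(\mathbf R,\mathbf R)$. Since $\mathbf R$ commutes with the blocks of $\mathbf T$, (7) bounds the next joint covariance by

$$\mathbf T\,\mathrm{diag}(\mathbf R,\mathbf R)\,\mathbf T^T\preceq\mathrm{diag}(\mathbf W\mathbf R,\mathbf R).$$

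This closes the induction. The upper-left block on the left side is $\mathbf W^2(\mathbf I+\mathbf B^2)\mathbf R\preceq2\mathbf W^2\mathbf R$, so all three bounds follow.

For $R_1$, (15) holds because $(1-\alpha\mu)^2\alpha/\mu+\alpha^2\le\alpha/\mu$.

For $R_2$, put $\mathbf N=\mathbf I-\mathbf W$, $a=6\alpha L$, $\mathbf S=\mathbf N+a\mathbf I$ and $\epsilon=1/(12\kappa)$. Then $\mathbf R-\alpha^2\mathbf I=(\alpha^2/\epsilon)\mathbf S^{-1}$. We have

$$-\alpha(\mathbf H\mathbf N+\mathbf N\mathbf H)\preceq\tfrac12\mathbf N^2+2\alpha^2\mathbf H^2,\qquad\mathbf H\mathbf N\mathbf H\preceq\mathbf H^2\preceq L\mathbf H,\qquad\mathbf A^2\preceq\mathbf I-\alpha\mathbf H.$$

Since $\epsilon a^2=3\alpha^2L\mu$, these inequalities give

$$0\preceq\mathbf A\mathbf S\mathbf A\preceq\mathbf S+\tfrac12\mathbf N^2-3\alpha^2L\mathbf H\preceq\mathbf S+\tfrac12\mathbf N^2-\epsilon a^2\mathbf I=:\boldsymbol\Psi.$$

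The matrix $\boldsymbol\Psi$ is a function of $\mathbf W$. On an eigenvector of $\mathbf N$ with eigenvalue $t\in[0,1]$, the matrix $(\epsilon/\alpha^2)\mathbf W\mathbf R\boldsymbol\Psi$ has eigenvalue

$$(1-t)\big(1+\epsilon(t+a)\big)\Big(1+\frac{t^2/2-\epsilon a^2}{t+a}\Big)\le\exp\Big(\frac{(\epsilon-\frac12)(t^2+2ta)}{t+a}\Big)\le1.$$

Here we applied $1+x\le e^x$ to three nonnegative factors. Therefore $\|\mathbf S^{1/2}\mathbf A(\mathbf W\mathbf R)^{1/2}\|^2\le\alpha^2/\epsilon$. This is equivalent to $\mathbf A\mathbf W\mathbf R\mathbf A\preceq(\alpha^2/\epsilon)\mathbf S^{-1}$, which is (15). ■

**Lemma 2** (AVERAGE AND LOCAL VARIANCES). *Let $\hat z_{\rm av}^k=\frac1n\sum_i\hat z_i^k$. For all $i$ and $k$,*

$$\mathbb E\|\hat z^k_{\rm av}\|^2\le\frac{d\alpha}{n\mu}\min\Big\{1,\frac{4\alpha^2\delta^2}\gamma\Big\},\qquad\mathbb E\|\hat z_i^k\|^2\le\frac{d\alpha}\mu\min\big\{1,\,56\alpha L(g_i+\bar g)\big\}.\tag{16}$$

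*Proof:* The first entry of each minimum follows from $\mathrm{Cov}(\hat{\mathbf z}^k)\preceq(\alpha/\mu)\mathbf I$.

Let $\mathbf D=\mathrm{col}\{H_i-\bar H\}\in\mathbb R^{nd\times d}$, so that $\mathbf D^T=\mathbf D^T\mathbf P$. With $\hat{\mathbf q}^{-1}=0$, the identities (8) yield

$$\hat z_{\rm av}^{k+1}=(I-\alpha\bar H)\hat z^k_{\rm av}-\frac\alpha n\mathbf D^T\mathbf W\mathbf B^\dagger(\hat{\mathbf q}^k-\hat{\mathbf q}^{k-1}).$$

The forcing is a time difference, so we sum by parts. Let $e$ be a unit eigenvector of $I-\alpha\bar H$ with eigenvalue $\rho\in[0,1)$, and set $X_k=\frac1ne^T\mathbf D^T\mathbf W\mathbf B^\dagger\hat{\mathbf q}^k$. Then

$$e^T\hat z_{\rm av}^{k+1}=-\alpha\Big(X_k-(1-\rho)\sum_{t<k}\rho^{k-1-t}X_t\Big).$$

The $L^2$ norm of this expression is at most $2\alpha\sup_t\|X_t\|_{L^2}$. For $R\in\{R_1,R_2\}$, Lemma 1 gives $\mathbb EX_t^2\le\|\mathbf De\|^2\lambda^2R(\lambda)/(n^2\gamma)$. Summing over an orthonormal eigenbasis and using $\|\mathbf D\|_F^2=nd\delta^2$, we obtain

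$$\mathbb E\|\hat z^k_{\rm av}\|^2\le\frac{4\alpha^2\delta^2}\gamma\cdot\frac{d\lambda^2R(\lambda)}n.\tag{17}$$

Taking $R=R_1$ completes the first bound in (16).

Next we show that $\mathbb E\|\hat z^k_{\rm av}\|^2\le28d\kappa\alpha^2\bar g$. Note that $\bar g\ge\lambda^2/(n(\gamma+\alpha L))$.

- If $\gamma\ge\alpha L/2$, then $4\alpha^2\delta^2/\gamma\le2$, and (17) with $R=R_2$ gives the claim.
- If $\gamma<\alpha L/2$, then $\lambda>1/2$ and $\bar g\ge1/(6n\alpha L)$. Hence $d\alpha/(n\mu)\le6d\kappa\alpha^2\bar g$, which again gives the claim.

Finally, $\mathrm{Cov}(\mathbf P\hat{\mathbf z}^k)\preceq2\mathbf P\mathbf W^2R_2(\mathbf W)$ implies $\mathbb E\|\hat z_i^k-\hat z^k_{\rm av}\|^2\le28d\kappa\alpha^2g_i$. Thus $\mathbb E\|\hat z_i^k\|^2\le56d\kappa\alpha^2(g_i+\bar g)$. ■

The costs of unequal Hessians and of nonlinearity are, respectively,

$$\mathcal E_{\rm het}=\frac{\alpha\tau^2}{n\mu}\min\Big\{1,\frac{4\alpha^2\delta^2}\gamma\Big\},\qquad\mathcal E_{\rm nl}=\frac{M^2}{\mu^2}\Big(\frac{3\alpha\tau^2}\mu\min\{1,112\alpha LG\}\Big)^{1+\theta}.\tag{18}$$

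**Lemma 3** (RETURN TO THE ACTUAL NOISE). *For all $k$, $\ \mathbb E\|\bar z^k\|^2\le\mathcal E_{\rm het}$ and $\mathbb E\|\mathbf r^k\|^2\le n\mu^2\mathcal E_{\rm nl}$.*

*Proof:* We use the following inequality [20, Thm. 2.1]: if $m\ge2$ and $Y_1,\dots,Y_N$ are real martingale differences in $L^m$, then

$$\Big\|\sum_lY_l\Big\|_{L^m}^2\le(m-1)\sum_l\|Y_l\|_{L^m}^2.$$

Fix $\mathbf b\in\mathbb R^{nd}$. By linearity of (13), $\langle\mathbf b,\mathbf z^k\rangle=\sum_{t<k}\sum_j\langle b_{t,j},s_j^t\rangle$ for deterministic vectors $b_{t,j}$. These vectors satisfy $\sum_{t,j}\|b_{t,j}\|^2=\mathbb E\langle\mathbf b,\hat{\mathbf z}^k\rangle^2$. By Assumption 3, the summands are martingale differences in the lexicographic order of $(t,j)$. So (5b) gives, for $2\le m\le2+2\theta$,

$$\|\langle\mathbf b,\mathbf z^k\rangle\|_{L^m}^2\le(m-1)\frac{\tau^2}d\,\mathbb E\langle\mathbf b,\hat{\mathbf z}^k\rangle^2.$$

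Applying this with $m=2$ to the coordinates of $\bar z^k$, and using (16), proves the first claim.

Now take $m=2+2\theta\le4$. The triangle inequality in $L^{m/2}$, applied to the squared coordinates of $z_i^k$, gives

$$\|z_i^k\|_{L^m}^2\le\frac{3\tau^2}d\mathbb E\|\hat z_i^k\|^2\le\frac{3\alpha\tau^2}\mu\min\{1,56\alpha L(g_i+\bar g)\}.$$

By (5a), $\mathbb E\|\mathbf r^k\|^2\le M^2\sum_i\|z_i^k\|_{L^m}^m$. The power mean of order $1+\theta\le2$ of the numbers $g_i+\bar g$ is at most $2G$, which proves the second claim. ■

### B. Main result

**Theorem 2** (EXACT-DIFFUSION ERROR BOUND). *Let Assumptions 1–4 hold and let $\alpha\le1/L$. Put*

$$\mathcal E=\frac{\alpha\sigma^2}{n\mu}+\mathcal E_{\rm het}+\mathcal E_{\rm nl},$$

*and let $\chi=1$ if $\delta=0$ and $\chi=2$ otherwise.*

*(a) For every $K\ge1$,*

$$\frac1K\sum_{k<K}\mathbb E\|\bar e^k\|^2\le\chi\Big(\frac{\Delta_0}{\alpha\mu K}+\mathcal E\Big).$$

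*(b) For every $k\ge0$ and either pair $(c,\eta)$ in (12),*

$$\mathbb E\|\bar e^k\|^2\le\chi c\Big((1-\eta)^k\Delta_0+\frac{\alpha\mu}\eta\,\mathcal E\Big).$$

*(c) Suppose also that the samples are i.i.d. over time and that each $F(\cdot;\xi)$ is convex and $L$-smooth. Then $\lim_k\mathbb E\|\bar e^k\|^2$ exists and is at most $\chi\mathcal E$.*

*Proof:* We have $\bar e^k=\bar w^k+\bar z^k$, and $\bar z^k=0$ when $\delta=0$. Lemma 3 therefore gives

$$\mathbb E\|\bar e^k\|^2\le\chi\big(\tfrac1n\mathbb E\|\mathbf w^k\|^2+\mathcal E_{\rm het}\big).\tag{19}$$

Apply Theorem 1 with (14). Here $V_0\le n\Delta_0$, and conditional independence gives $\mathbb E\|\mathbf J\mathbf s^k\|^2\le\sigma^2$. By Lemma 3,

$$\varrho_k\le n\alpha\mu\Big(\frac{\alpha\sigma^2}{n\mu}+\mathcal E_{\rm nl}\Big).$$

Summing (11) over $k<K$ and inserting the result in (19) proves (a). The bound on $V_k$ proves (b), since $c\alpha\mu/\eta\ge1$.

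For (c), the pair $(\mathbf x^k,\mathbf y^k)$ is a time-homogeneous Markov chain on $\mathbb R^{nd}\times\mathrm{range}(\mathbf P)$. Run two copies with the same samples. Let $\mathbf v$ be the difference of their primal states and $\mathbf h$ the difference of their stochastic gradients. Cocoercivity gives $\|\mathbf v-\alpha\mathbf h\|^2\le\|\mathbf v\|^2-\alpha\langle\mathbf v,\mathbf h\rangle$, whose conditional mean is at most $(1-\alpha\mu)\|\mathbf v\|^2$. By (7), the mean squared distance between the copies contracts by the factor $\max\{1-\alpha\mu,\lambda\}<1$. The laws of the chain thus form a Cauchy sequence in the 2-Wasserstein metric, so $\mathbb E\|\bar e^k\|^2$ converges. Part (a) bounds the limit. ■

**Remark 1** (NETWORK-INDEPENDENT FLOOR). Taking the first entry of both minima in (18) gives

$$\mathcal E\le\frac{\alpha(\sigma^2+\tau^2)}{n\mu}+\frac{M^2}{\mu^2}\Big(\frac{3\alpha\tau^2}\mu\Big)^{1+\theta}.$$

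For $\theta=1$ this proves (3), for the long-run average by (a) and for the limit under the conditions of (c). For the last iterate at a finite time, (b) gives the same floor up to an absolute constant when $\alpha^2\mu L\le\gamma$. The network still affects how fast the initial error is forgotten.

**Remark 2** (RECOVERING (2)). Under Assumptions 1–3 alone, take $\theta=0$ and $H_i=LI$. Then $\chi=1$, $\mathcal E_{\rm het}=0$ and $\mathcal E_{\rm nl}=O(\alpha^2G)$. For a consensual start and $\alpha\mu\le\gamma$, part (b) with the first pair in (12) has exactly the form (2). For $\alpha\mu>\gamma$, the whole bound is $O(\alpha^2)$ with a network-dependent constant, as (2) allows. So (2) extends to $\alpha\le1/L$. The constants in [1] involve the smallest nonzero eigenvalue of $W$, and ours do not. We have not optimized the dependence on $\kappa$ and $d$, which at $\theta=0$ is weaker than in [1, Eq. (26)].

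### C. Transient time

**Corollary 1** (TRANSIENT TIME). *Let Assumptions 1–4 hold with $\sigma,\tau>0$. Run $K$ iterations with $\alpha=40\ln(nK)/(\mu K)$, and put*

$$K_0=\gamma^{-1/2}+\min\Big\{n^{1/\theta},\ \big(nG_0^{1+\theta}\big)^{1/(1+2\theta)}\Big\},$$

*where $n^{1/0}=\infty$. There are an absolute constant $C$ and a constant $C'=C'(\mu,L,M,\sigma,\tau,\theta)$ such that, whenever $K\ge C'K_0\ln(nK)$,*

$$\mathbb E\|\bar e^K\|^2\le\frac{10}{nK}\Big(\frac{\|\tilde{\mathbf x}^0\|^2}n+\frac{\zeta^2}{L^2}\Big)+\frac{C\sigma^2\ln(nK)}{\mu^2nK}.\tag{20}$$

*Proof:* The hypothesis says that $\alpha\le40/(\mu C'K_0)$. For large $C'$ this implies $\alpha\le\min\{1,\sigma/\tau\}\sqrt\gamma/L$. Then $\mathcal E_{\rm het}\le\alpha\sigma^2/(n\mu)$ and $\alpha^2\zeta^2/\gamma\le\zeta^2/L^2$. The second pair in (12) has $\eta=\alpha\mu/40$, so $(1-\eta)^K\le1/(nK)$.

By (18), the ratio of $\mathcal E_{\rm nl}$ to $\alpha\sigma^2/(n\mu)$ is at most a problem constant times $\min\{n\alpha^\theta,\ nG_0^{1+\theta}\alpha^{1+2\theta}\}$. For large $C'$ the ratio is at most one. Theorem 2(b) now gives (20). ■

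**Remark 3** (EXAMPLES WITH $\theta=1$). The learning rate does not involve $W$, and it involves $n$ only through a logarithm. On every network,

$$K_0\le\gamma^{-1/2}+\min\{n,\ n^{1/3}\gamma^{-2/3}\}\le2\sqrt{n/\gamma}.$$

The last step follows by treating $\gamma\le1/n$ and $\gamma>1/n$ separately.

Now let $W$ be the lazy simple random walk on the torus $\mathbb Z_\ell^D$, with $n=\ell^D$. The eigenvalues of $I-W$ are of order $\|j\|^2/\ell^2$ for integer vectors $j\in(-\ell/2,\ell/2]^D$. For $D=1,2,3$, summation gives $G_0=O(n)$, $O(\log n)$ and $O(1)$, so $K_0=O(\ell)$ in each case. The transient times are $\tilde O(n)$, $\tilde O(n^{1/2})$ and $\tilde O(n^{1/3})$. The corresponding values of $n/\gamma$ are $n^3$, $n^2$ and $n^{5/3}$.

On expanders $K_0=O(n^{1/3})$. There the multi-round methods [5], [13] have the shorter transient.

## V. LOWER BOUNDS

Call $W$ *walk-regular* if every power of $W$ has constant diagonal. Rings, tori and hypercubes with uniform weights are examples. Every function of such a matrix has constant diagonal, so $g_i=G$ for all $i$.

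**Theorem 3** (EXACT ORDER OF THE ERROR FLOOR). *Let $W$ be walk-regular and satisfy Assumption 1. Let $L\ge2\mu$, $\alpha\le1/L$, $\theta\in[0,1]$ and $M\ge0$. Let $\mathcal E^\star$ be the supremum of $\limsup_K\frac1K\sum_{k<K}\mathbb E\|\bar e^k\|^2$ over all problems with $d=1$ that satisfy Assumptions 2–4 with $\tau^2=2\sigma^2$. Put*

$$Q=\frac{\alpha\sigma^2}{n\mu}+\min\Big\{\frac{M^2}{\mu^2}\big(\alpha^2\sigma^2G\big)^{1+\theta},\ \alpha^2\sigma^2G\Big\}.$$

*Then $c_1Q\le\mathcal E^\star\le c_2\kappa^3Q$ for absolute constants $c_1,c_2>0$.*

*Proof:* See Appendix II. ■

**Remark 4** (EXTRA REGULARITY IS NECESSARY). Fix $\mu,L,M,\sigma>0$ with $L\ge2\mu$. For $W=(1-\gamma)I+\frac\gamma n\mathbf 1\mathbf 1^T$ and $\gamma\to0$, we have $G\to(1-\frac1n)/(\alpha L)$. Together with Remark 1, this shows that the worst floor over all networks has exact order $\alpha/n+\alpha^{1+\theta}$. For $\theta=0$, the setting of [1], this is of order $\alpha$, so there is no speedup uniformly over networks. For $\theta=1$, the power $\alpha^2$ in (3) cannot be improved.

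**Remark 5** (THRESHOLD FOR LINEAR SPEEDUP). Keep these constants fixed. Since $\alpha^2G\le1/L^2$, the floor $\mathcal E^\star$ on walk-regular networks is $O(\alpha/n)$ if and only if $\alpha^{1+2\theta}G^{1+\theta}=O(1/n)$. On a ring, $G$ has order $\min\{n,\alpha^{-1/2}\}$. The threshold for $\theta=1$ is then $\alpha=\Theta(n^{-1/2})$, compared with the range $\alpha=O(n^{-3})$ required by the bound in [1].

The last result applies to arbitrary algorithms. Call a method *$K$-local* if the output of each node depends only on the oracles and random seeds of nodes within graph distance $K$. The method may know $W$, $\mu$ and $L$. Every method with $K$ communication rounds is $K$-local. Locality arguments are standard [21]. Ours uses four instances because the network average is not itself a local quantity.

**Proposition 1** (OPTIMALITY ON TORI). *Consider $\mathbb Z_\ell^D$ with $\ell$ divisible by $4$. Let $L\ge2\mu$ and $K\le\ell/8$. There are four scalar quadratic problems with additive $\mathcal N(0,\sigma^2)$ noise such that every $K$-local method has $\mathbb E|\bar x^K-x^\star|^2\ge1/6400$ on at least one of them.*

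*Proof:* Let $\mathcal A$ and $\mathcal B$ be the sets of nodes whose first coordinate lies in $[0,\ell/4)$ and $[\ell/2,3\ell/4)$, respectively. For $a,b\in\{0,1\}$, take

$$f_i(x)=\tfrac\mu2(1+a1_{i\in\mathcal A})x^2-\mu b1_{i\in\mathcal B}\,x,\qquad\text{so that}\qquad x^\star=\frac b{4+a}.$$

We may assume that $\bar x^K$ is integrable in all four problems. Couple the problems by using the same noises and seeds. No ball of radius $K$ meets both $\mathcal A$ and $\mathcal B$, so each node's output depends on at most one of $a$ and $b$. Hence the mixed difference $u(1,1)-u(1,0)-u(0,1)+u(0,0)$ vanishes for $u(a,b)=\mathbb E\bar x^K$. For $u=x^\star$ it equals $-1/20$. One of the four biases therefore has magnitude at least $1/80$. ■

For these problems, started at zero, the right side of (20) at $K=\lfloor\ell/8\rfloor$ tends to zero as $\ell\to\infty$. Every method thus has transient time $\Omega(\ell)$, which matches Remark 3 for $D\le3$ up to a logarithm.

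## VI. CONCLUSION

For costs with Lipschitz Hessians, both the learning rate and the steady-state error bound of Exact-Diffusion can be made independent of the network. On walk-regular networks we determined the order of the worst-case error for every Hölder exponent, up to factors of the condition number. As in [1], the results concern the averaged iterate. We leave open the sharp dependence on $\kappa$, and whether the dimension factor that $\tau^2$ carries for anisotropic noise is necessary.

## APPENDIX I: PROOF OF THEOREM 1

Drop the index $k$ and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F^k]$. Put

$$\mathbf m=\mathbf w-\alpha(\mathbf h+\mathbf r),\qquad\beta=\langle\mathbf w,\mathbf h\rangle,\qquad\omega=\tfrac\alpha\mu\|\mathbf r\|^2,\qquad\mathcal V=\|\mathbf w\|^2+\|\mathbf p\|^2.$$

Smoothness and strong convexity give the standard inequalities [22]

$$\beta\ge\mu\|\mathbf w\|^2,\qquad\|\mathbf h\|^2\le L\beta,\qquad\|\mathbf w-\alpha\mathbf h\|\le(1-\alpha\mu)\|\mathbf w\|.$$

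The last of these and convexity of the square imply

$$\|\mathbf m\|^2\le(1-\alpha\mu)\|\mathbf w\|^2+\omega.\tag{21}$$

Since $\mathbf p\in\mathrm{range}(\mathbf P)$, (7) gives

$$\mathbb E_k\mathcal V^+\le\|\mathbf m\|^2+\lambda\|\mathbf p\|^2+\alpha^2\mathbb E_k\|\boldsymbol\nu\|^2.\tag{22}$$

Together, (21) and (22) prove (11). Iterating (11) gives the claim for the first pair in (12).

For the second pair we add a primal-dual cross term to $\mathcal V$, as is done for continuous-time flows in [19]. First, $\|\mathbf w-\alpha\mathbf h\|^2\le\|\mathbf w\|^2-\alpha\beta$, and Young's inequality gives $2\alpha\|\mathbf w\|\|\mathbf r\|\le\alpha\beta/2+2\omega$. Since $\alpha^2\|\mathbf r\|^2\le\omega$, we get

$$\|\mathbf m\|^2\le\|\mathbf w\|^2-\tfrac12\alpha\beta+3\omega.\tag{23}$$

Define

$$\mathcal C=\langle\mathbf w+\mathbf B\mathbf p,\mathbf B^\dagger\mathbf p\rangle=\langle\mathbf w,\mathbf B^\dagger\mathbf p\rangle+\|\mathbf p\|^2.$$

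By (8), $\mathbf w^++\mathbf B\mathbf p^+=\mathbf m-\alpha\boldsymbol\nu$. Since $\mathbf P\boldsymbol\nu=0$, we also have $\mathbf B^\dagger\mathbf p^+=\mathbf P\mathbf m+\mathbf B^\dagger\mathbf p-\mathbf B\mathbf p$, and this vector is orthogonal to $\boldsymbol\nu$. Using $\|\mathbf B^\dagger\|=\gamma^{-1/2}$ and (21),

$$\begin{aligned}\mathcal C^+-\mathcal C&=\|\mathbf P\mathbf m\|^2-\alpha\langle\mathbf h+\mathbf r,\mathbf B^\dagger\mathbf p\rangle-\langle\mathbf m,\mathbf B\mathbf p\rangle-\|\mathbf p\|^2\\&\le2\|\mathbf m\|^2+\frac{\alpha^2}\gamma\|\mathbf h+\mathbf r\|^2-\frac12\|\mathbf p\|^2\\&\le2\|\mathbf w\|^2+\frac{2\alpha L}\gamma\alpha\beta+\Big(2+\frac{2\alpha\mu}\gamma\Big)\omega-\frac12\|\mathbf p\|^2.\end{aligned}$$

Let $\varepsilon=\frac1{16}\min\{\alpha\mu,\gamma/(\alpha L)\}$ and $\Phi=\mathcal V+\varepsilon\mathcal C$. The last display gives

$$\varepsilon(\mathcal C^+-\mathcal C)\le\tfrac14\alpha\beta+\omega-\tfrac\varepsilon2\|\mathbf p\|^2.$$

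Combining this with (22), (23) and $\alpha\beta/4\ge\varepsilon\|\mathbf w\|^2/2$ yields

$$\mathbb E_k\Phi^+\le\Phi-\tfrac\varepsilon2\mathcal V+4\omega+\alpha^2\mathbb E_k\|\boldsymbol\nu\|^2.$$

A minimum of two positive numbers is at most their geometric mean, so $\varepsilon\le\sqrt\gamma/16$. It follows that $\frac{31}{32}\mathcal V\le\Phi\le\frac{35}{32}\mathcal V$. Hence

$$\mathbb E\Phi_{k+1}\le\big(1-\tfrac{16}{35}\varepsilon\big)\mathbb E\Phi_k+4\varrho_k.$$

The second pair in (12) has $\eta\le\frac{16}{35}\varepsilon$. Iterating gives

$$V_k\le\tfrac{35}{31}(1-\eta)^kV_0+\tfrac{128}{31}\,\eta^{-1}\sup_t\varrho_t,$$

which proves the claim with $c=5$. ■

## APPENDIX II: PROOF OF THEOREM 3

*Upper bound.* Theorem 2(a) with the given $\theta$ yields

$$\mathcal E^\star\le\frac{6\alpha\sigma^2}{n\mu}+\frac{2M^2}{\mu^2}\big(672\kappa\alpha^2\sigma^2G\big)^{1+\theta}.$$

With $\theta=0$, $H_i=L$, $M=L$ and $\tau=\sigma$, it yields $\mathcal E^\star\le\alpha\sigma^2/(n\mu)+336\kappa^3\alpha^2\sigma^2G$. Take the smaller of the two bounds.

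*Lower bound.* We use identical costs and independent additive $\mathcal N(0,\sigma^2)$ noise. It suffices to obtain each of the two terms of $Q$ on some problem.

For $f_i(x)=\mu x^2/2$, the average obeys $\bar x^{k+1}=(1-\alpha\mu)\bar x^k-\alpha\bar s^k$. Its limiting variance is at least $\alpha\sigma^2/(2n\mu)$. This gives the first term.

For the second term, define $f_i$ by

$$f_i'(x)=hx+\varphi(x),\qquad h=\tfrac76\mu,\qquad\varphi(x)=\min\big\{M|x|^{1+\theta},\tfrac\mu{12}|x|\big\}.$$

The function $\varphi$ is $\mu/6$-Lipschitz, so the slopes of $f_i'$ lie in $[\mu,4\mu/3]$. Assumptions 2–4 hold with $x^\star=0$ and $H_i=h$.

In this proof, let $\mathbf z^k$ solve (13) with the full noise $\mathbf s^k$ in place of $\mathbf P\mathbf s^k$. Then $\mathbf w^k=\mathbf x^k-\mathbf z^k$ satisfies (10) with $\boldsymbol\nu^k=0$ and $r_i^k=\varphi(z_i^k)$.

*Step 1: variance of the linear part.* Put $a=\alpha h$, so that $0<a<\alpha L\le1$. By (8), for $k\ge1$,

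$$\mathbf z^{k+1}=\mathbf W\big((2-a)\mathbf z^k-(1-a)\mathbf z^{k-1}-\alpha(\mathbf s^k-\mathbf s^{k-1})\big).$$

Along an eigenvector of $W$ with eigenvalue $t<1$, the solution is $-\alpha t$ times the first difference of an AR(2) process. That process has innovation variance $\sigma^2$ and coefficients $\phi_1=t(2-a)$ and $\phi_2=-t(1-a)$. It is stable because $|\phi_2|<1$ and $\phi_2\pm\phi_1<1$. By the Yule–Walker equations, its first difference has limiting variance $2\sigma^2/[(1+\phi_2)(1-\phi_2+\phi_1)]$. The limiting variance of this mode of $\mathbf z^k$ is therefore

$$\frac{2\alpha^2\sigma^2t^2}{(1-t+at)(1+t(3-2a))}\ge\frac{\alpha^2\sigma^2t^2}{2(1-t+\alpha L)}.$$

The mode $t=1$ is a stable AR(1) process. The covariance of $\mathbf z^k$ is a function of $W$. By walk-regularity, all $z_i^k$ are centered Gaussians with a common variance, which converges to some $v\ge\alpha^2\sigma^2G/2$.

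*Step 2: mean of the nonlinearity.* Put $\varphi_0=\varphi(\sqrt v)$. For $t\ge0$,

$$\min\{t,t^2\}\,\varphi(x)\le\varphi(tx)\le\max\{t,t^2\}\,\varphi(x).$$

A standard normal $Z$ satisfies $\mathbb E\min\{|Z|,Z^2\}=\Pr(|Z|\le1)>2/3$ and $\mathbb E\max\{Z^2,Z^4\}\le4$. Hence

$$\lim_k\mathbb E\varphi(z_i^k)\ge\tfrac23\varphi_0,\qquad\lim_k\mathbb E\varphi(z_i^k)^2\le4\varphi_0^2.$$

Summing (11) now gives

$$\limsup_K\frac1{nK}\sum_{k<K}\mathbb E\|\mathbf w^k\|^2\le\frac{4\varphi_0^2}{\mu^2}.$$

Since $\varphi(x_i^k)\ge\varphi(z_i^k)-\frac\mu6|w_i^k|$, the Cauchy–Schwarz inequality yields

$$\liminf_K\frac1{nK}\sum_{k<K}\sum_i\mathbb E\varphi(x_i^k)\ge\frac23\varphi_0-\frac\mu6\cdot\frac{2\varphi_0}\mu=\frac{\varphi_0}3.\tag{24}$$

*Step 3: bias of the average.* By (8),

$$\mathbb E\bar x^{k+1}-\mathbb E\bar x^k=-\alpha\Big(h\,\mathbb E\bar x^k+\frac1n\sum_i\mathbb E\varphi(x_i^k)\Big).$$

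The sequence $\mathbb E\bar x^k$ is bounded by Theorem 2(b), so the time average of the left side tends to zero. With (24), this gives $\limsup_K\frac1K\sum_{k<K}\mathbb E\bar x^k\le-\varphi_0/(3h)$. By Jensen's inequality and Step 1,

$$\mathcal E^\star\ge\frac{4\varphi_0^2}{49\mu^2}\ge\frac1{49}\min\Big\{\frac{M^2}{\mu^2}\big(\alpha^2\sigma^2G\big)^{1+\theta},\ \frac{\alpha^2\sigma^2G}{72}\Big\}.$$

This gives the second term of $Q$. ■
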